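# Complexity of the Newton Direction for Multiobjective Optimization Problems of Interval-Valued Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine the cost of one step of the Newton method of Mondal, Ghosh and Kim for *multiobjective interval optimization problems* (MIOPs) when the objectives are assumed only to be strongly convex. Suppose that the boundary functions have condition number $\kappa$ in dimension $n$, and put $\Lambda=(\kappa-1)\sqrt n$. The Newton subproblem is convex and solvable in polynomial time for $\Lambda\le\sqrt8$. It is NP-hard for $\Lambda\le\sqrt8+O(n^{-1/2})$, even with one quadratic objective. For a fixed number of objectives, it has a polynomial-time approximation scheme when $\Lambda=O(\sqrt{\log n})$, and under Gap-ETH it has no constant-factor approximation beyond that range. For $\Lambda=n^\beta$ with $\beta>0$, the best polynomial-time factor has exponent exactly $\beta$ unless P = NP. If the intervals have convex width, the threshold moves to $\sqrt{32}$ and the optimal exponent becomes $\min\{\beta,1/2\}$. Finally, we apply the results to portfolio selection with an interval covariance matrix.

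## 1 Introduction

Newton methods replace an optimization problem by a sequence of subproblems that are meant to be easy. For several real-valued strongly convex objectives, the subproblem is a convex program, however large the condition number is.

For uncertain data, the objectives may be *interval-valued maps* (IVMs). The Hessian of an IVM is an interval matrix, formed entry by entry from the Hessians of the two boundary functions. It therefore contains matrices that mix the entries of the two Hessians, and these need not be positive semidefinite.

The main objective of this article is to answer the following question: *how well conditioned must a strongly convex MIOP be for its Newton direction to be computable?* We first review the related work.

### 1.1 Literature Survey

In 2009, Fliege et al. [9] introduced the multiobjective Newton method. In 2026, Mondal, Ghosh and Kim [18] extended it to MIOPs through the generalized Hukuhara ($gH$) gradient and Hessian. Besides local strong convexity, they assume that the interval Hessian itself is positive definite, which makes their subproblem convex. Rohn [23] showed that positive definiteness of an interval matrix is NP-hard to check. The conjugate gradient [19] and proximal gradient [14] methods for MIOPs use no interval Hessian, so our question does not arise for them.

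In quadratic programming, inapproximability goes back to the theorem of Motzkin and Straus [20] and the work of Bellare and Rogaway [2]. Pardalos and Vavasis [22] proved NP-hardness with one negative eigenvalue, and Chen and Xia [4] recently proved it on the simplex. Kontogiannis et al. [15] classified constrained cubic Newton steps by the number of negative eigenvalues. When that number is fixed, Vavasis [25] and Del Pia [5] gave approximation schemes with error measured against the range of the objective.

### 1.2 Motivation and Work Done

The additional hypothesis in [18] does not follow from strong convexity, and it fails in one of the quadratic test problems of that paper (Remark 2.1). The hardness results above do not show what happens without it, because they do not control the conditioning of two boundary functions. To our knowledge, the complexity of this subproblem has not been studied. With $\Lambda=(\kappa-1)\sqrt n$ and $m$ objectives, our contributions are as follows.

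(i) We show that the subproblem passes from convex to NP-hard at $\Lambda=\sqrt8$, within a window of width $O(n^{-1/2})$ (Theorems 3.1 and 4.1).

(ii) We approximate it within the factor $(1+\varepsilon)\rho$ in time $(2/\varepsilon)^{O(m\Lambda^2/\rho^2)}$ times a polynomial. Under Gap-ETH, the resulting range $\Lambda=O(\sqrt{\log n})$ for constant factors is optimal (Theorems 3.2 and 4.3).

(iii) For $\Lambda\le n^\beta$, we attain the factor $n^\beta$ and show that $n^{\beta-\varepsilon}$ is NP-hard (Theorems 3.1 and 4.2).

(iv) For convex width, we obtain the threshold $\sqrt{32}$ and a factor $(1+\varepsilon)\sqrt n$ that is independent of $\kappa$. The threshold and the exponent are both sharp.

### 1.3 Delineation

Section 2 collects definitions and known facts. Section 3 contains the algorithms, and Section 4 the matching lower bounds. Section 5 treats portfolio selection, and Section 6 concludes.

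## 2 Preliminaries

For vectors and matrices, $|\cdot|$ and $\le$ are entrywise, and $\preceq$ is the semidefinite order. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. We write $\mathbf 1$ for the all-ones vector, $J_s$ for the $s\times s$ all-ones matrix, and $v_\pm=\max\{\pm v,0\}$.

For a power of two $h$, $H_h$ is the Sylvester–Hadamard matrix. It is symmetric, has entries $\pm1$ and first column $\mathbf 1$, and satisfies $H_h^2=hI$.

### 2.1 Interval Analysis

Let $G_i=[\underline G_i,\overline G_i]$, $i=1,\dots,m$, be IVMs on an open set $U\subseteq\mathbb R^n$ with $C^2$ boundary functions. Fix $x\in U$ and put $P_i=\nabla^2\underline G_i(x)$ and $Q_i=\nabla^2\overline G_i(x)$. As in [18, Section 3], each entry of the $gH$-gradient or $gH$-Hessian is the interval spanned by the corresponding derivatives of $\underline G_i$ and $\overline G_i$. Thus
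$$\nabla_{gH}G_i(x)=[c_i-r_i,\ c_i+r_i],\qquad \nabla^2_{gH}G_i(x)=[A_i-R_i,\ A_i+R_i],$$
where
$$c_i=\tfrac12\nabla(\overline G_i+\underline G_i)(x),\qquad r_i=\tfrac12\big|\nabla(\overline G_i-\underline G_i)(x)\big|,$$
$$A_i=\tfrac12(P_i+Q_i),\qquad E_i=\tfrac12(Q_i-P_i),\qquad R_i=|E_i|.$$

### 2.2 Newton Subproblem

Define
$$\ell_i(v)=c_i^\top v+r_i^\top|v|,\qquad q_i(v)=v^\top A_iv+|v|^\top R_i|v|.$$
A *Newton direction* [18, (5)–(8)] is a minimizer in
$$\xi=\min_{v\in\mathbb R^n}\Phi(v),\qquad \Phi(v)=\max_{1\le i\le m}\Big(\ell_i(v)+\tfrac12q_i(v)\Big).\tag{1}$$
Since $\Phi(0)=0$, we have $\xi\le0$.

**Definition 2.1.** An *instance* consists of rational data $c_i$, $r_i\ge0$, $P_i$, $Q_i$ and rationals $0<\mu\le L$ such that $\mu I\preceq P_i,Q_i\preceq LI$ for all $i$. We put
$$\kappa=L/\mu,\qquad \Lambda=(\kappa-1)\sqrt n .$$
The instance has *convex width* if $P_i\preceq Q_i$ for all $i$.

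Convex width holds whenever the functions $\overline G_i-\underline G_i$ are convex. In particular, it holds for quadratic boundary functions on $U=\mathbb R^n$.

**Definition 2.2.** For $\rho\ge1$, a vector $v$ is a *$\rho$-approximate Newton direction* if $\Phi(v)\le\xi/\rho$. Problem (1) is *solvable in polynomial time* on a class of instances if a $(1+\varepsilon)$-approximate direction can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.

**Remark 2.1.** The function $q_i(v)$ is the maximum of $v^\top Xv$ over the symmetric matrices $X$ in $\nabla^2_{gH}G_i(x)$. The additional hypothesis of [18] implies
$$v^\top A_iv-|v|^\top R_i|v|\ge0\quad\text{for all }v.\tag{2}$$
Then all these matrices are positive semidefinite, and $\Phi$ is convex. We do not assume (2). For example, the third objective of the test problem I-MOP7 in [18] is built from two strongly convex quadratics. Yet at $v=(2,-1)^\top$ the left side of (2) equals $16\big(\frac{59}{850}-\frac{10}{119}\big)<0$.

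**Example 2.1.** Without (2), the Newton direction need not be unique. Let $m=1$, $n=3$, $c_1=-(5,3,4)^\top$, $r_1=0$, and
$$P_1=I+\tfrac45(e_1e_2^\top+e_2e_1^\top),\qquad Q_1=I+\tfrac45(e_1e_3^\top+e_3e_1^\top).$$
Replacing a negative coordinate of $v$ by zero strictly decreases $\Phi$. For $v\ge0$,
$$\Phi(v)=-\tfrac{25}2+\tfrac12\Big(v_1+\tfrac{3v_2+4v_3}5-5\Big)^2+\tfrac1{50}(4v_2-3v_3)^2+\tfrac15v_1v_2 .$$
So there are exactly two Newton directions, $(5,0,0)^\top$ and $(0,3,4)^\top$.

### 2.3 Known Results

We use the following facts. Here $\Gamma$ is a graph with $N$ vertices, adjacency matrix $W$ and independence number $\alpha$.

**Lemma 2.1** (Motzkin and Straus [20]). *For $y\ge0$, we have $y^\top(I+W)y\ge(\mathbf 1^\top y)^2/\alpha$. Equality holds for the indicator vector of a maximum independent set.*

**Lemma 2.2** (Håstad [12], Zuckerman [26]). *For every $\theta\in(0,1/2)$, it is NP-hard to distinguish $\alpha\ge N^{1-\theta}$ from $\alpha\le N^\theta$.*

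**Lemma 2.3** (Ellipsoid method [11]). *Let a convex function on $\mathbb R^n$ be computable in polynomial time at rational points. It can be minimized over a rational polytope, up to additive error $\varepsilon$, in time polynomial in the input length and $\log(1/\varepsilon)$.*

Only Theorem 4.3 uses the Gap Exponential Time Hypothesis [6, 17]. We state its bounded-occurrence form, which follows from the usual form by the linear-size reduction in [21].

**Gap-ETH.** There are constants $\gamma_0,\varepsilon_0,d_0>0$ with the following property. Consider 3-CNF formulas with $M$ clauses in which every variable occurs at most $d_0$ times. No $O(2^{\gamma_0M})$-time algorithm distinguishes the satisfiable ones from those in which at most $(1-\varepsilon_0)M$ clauses can be satisfied.

## 3 Computing the Newton Direction

In this section, we prove the upper bounds. Dividing $\Phi$ by $\mu$, we assume $\mu=1$. Then $\|E_i\|\le(\kappa-1)/2$. Since $\|R_i\|_F=\|E_i\|_F\le\sqrt n\|E_i\|$, we have
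$$A_i\succeq I,\qquad R_i=R_i^\top\ge0,\qquad \|R_i\|_F\le\Lambda/2 .\tag{3}$$
The three lemmas and the algorithm of this section use only (3).

### 3.1 Convex Surrogates

**Lemma 3.1.** *Problem (1) has a minimizer, and every minimizer $v^*$ satisfies $\|v^*\|^2\le2|\xi|$. In polynomial time, one can decide whether $\xi=0$. If $\xi\neq0$, one can also find a polynomially bounded integer $p\ge1$ with $2^{-p}\le|\xi|\le2^p$.*

*Proof.* We have $\Phi(v)\ge c_1^\top v+\frac12\|v\|^2$. So a minimizer exists, and $\xi\ge-\frac12\|c_1\|^2$. On $[0,\infty)$, the function $t\mapsto\Phi(tv^*)$ is strongly convex with modulus $\|v^*\|^2$ and is minimal at $t=1$. Hence $0=\Phi(0)\ge\xi+\frac12\|v^*\|^2$.

By homogeneity, $\xi<0$ if and only if the linear system
$$c_i^\top v+r_i^\top u\le-1\quad(1\le i\le m),\qquad -u\le v\le u$$
is feasible. In that case, linear programming finds a solution $(\bar u,\bar v)$. Minimizing along the ray through $\bar v$ gives $\xi\le-1/(2\max_iq_i(\bar v))$. ∎

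**Lemma 3.2.** *Let $\rho\ge1$ be rational, and let $S_i\ge0$ be rational symmetric matrices such that*
$$I+S_i\succeq0,\qquad u^\top S_iu\le u^\top R_iu\le\rho\,u^\top S_iu\quad\text{for all }u\ge0 .$$
*Let $\tilde\Phi$ be obtained from $\Phi$ by replacing each $R_i$ by $S_i$. Then $\tilde\Phi$ is convex. For $\varepsilon\in(0,1)$, a $(1+\varepsilon)\rho$-approximate Newton direction is computable in time polynomial in the length of these data and $\log(1/\varepsilon)$.*

*Proof.* The quadratic parts of $\tilde\Phi$ are
$$\tilde q_i(v)=v^\top(A_i-I)v+|v|^\top(I+S_i)|v|.$$
The form $u^\top(I+S_i)u$ is convex, and it is nondecreasing in each coordinate on $u\ge0$. So its composition with $|v|$ is convex, as observed in [16]. Hence $\tilde\Phi$ is convex.

From $\tilde q_i\le q_i\le\rho\tilde q_i$ and homogeneity, we get
$$\min\tilde\Phi\le\xi,\qquad \Phi(v/\rho)\le\tilde\Phi(v)/\rho .\tag{4}$$
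If $\xi=0$, return $0$. Otherwise, note that the minimizers of $\tilde\Phi$ have norm at most $2\|c_1\|$. Lemma 2.3 with error $\varepsilon2^{-p-1}$ gives $v$ with $\tilde\Phi(v)\le(1-\varepsilon/2)\xi\le\xi/(1+\varepsilon)$. Return $v/\rho$. ∎

**Theorem 3.1.**

(i) *If $\Lambda\le\sqrt8$, or if the width is convex and $\Lambda\le\sqrt{32}$, then $\Phi$ is convex and (1) is solvable in polynomial time.*

(ii) *Let $\rho\ge1$ be rational. Suppose that $\rho\ge\Lambda/\sqrt8$, or that the width is convex and $\rho\ge\min\{\Lambda/\sqrt{32},\sqrt n\}$. Then a $(1+\varepsilon)\rho$-approximate Newton direction is computable in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* We drop the index $i$. Let a symmetric matrix $X\ge0$ have an eigenvalue $-\nu<0$. By the Perron–Frobenius theorem, it also has an eigenvalue at least $\nu$, so $2\nu^2\le\|X\|_F^2$. Therefore
$$X\succeq-\tfrac1{\sqrt2}\|X\|_F\,I .$$
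By (3), this gives $R\succeq-(\Lambda/\sqrt8)I$.

If the width is convex, then $0\preceq E\preceq\frac{\kappa-1}2I$. The off-diagonal part $R^\circ$ of $R$ then satisfies
$$\|R^\circ\|_F\le\big\|E-\tfrac{\kappa-1}4I\big\|_F\le\Lambda/4 .$$
Hence $R\succeq R^\circ\succeq-(\Lambda/\sqrt{32})I$.

Lemma 3.2 with $S=R/\rho$ now proves (i), on taking $\rho=1$. It also proves (ii), except in the case of convex width with $\rho\ge\sqrt n$.

In that case $E\succeq0$, although $|E|$ may be indefinite [3]. Choose rationals $d_j\ge0$ with $E_{jj}\le d_j^2\le(1+\varepsilon)E_{jj}$, and put
$$S_{jl}=\frac{E_{jl}^2}{d_jd_l}.\tag{5}$$
If $d_jd_l=0$, then $E_{jl}=0$, and we set $S_{jl}=0$. The Schur product theorem gives $S\succeq0$. Since $|E_{jl}|\le d_jd_l$, we also have $0\le S\le R$. For $u\ge0$, the Cauchy–Schwarz inequality yields
$$u^\top Ru=\sum_{j,l}u_ju_l\sqrt{d_jd_l}\sqrt{S_{jl}}\le(d^\top u)\sqrt{u^\top Su},$$
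$$(d^\top u)^2\le n\sum_jd_j^2u_j^2\le(1+\varepsilon)^2n\sum_jS_{jj}u_j^2\le(1+\varepsilon)^2n\,u^\top Su .$$
Thus
$$u^\top Su\le u^\top Ru\le(1+\varepsilon)\sqrt n\;u^\top Su\qquad(u\ge0).\tag{6}$$
Lemma 3.2 gives the factor $(1+\varepsilon)^2\rho$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

### 3.2 Approximation Scheme

Above the threshold, we search a grid in the nonconvex directions, following the idea of Vavasis [25]. We find these directions by a greedy argument in the style of Frieze and Kannan [10].

**Lemma 3.3.** *For each $i$, there is a rational matrix $B_i$ with at most $\Lambda^2/2$ rows, each of norm at most $1$, such that $I+R_i+B_i^\top B_i\succeq0$. It is computable in time polynomial in the input length and $\Lambda$.*

*Proof.* Start with $X=R_i$. While $I+X\not\succeq0$, symmetric Gaussian elimination finds a rational vector whose normalization $f_0$ satisfies $f_0^\top Xf_0<-1$. Round $f_0$ toward zero on a fixed dyadic grid of mesh at most $1/(4\Lambda\sqrt n)$. The result $f$ satisfies $\|f\|\le1$ and $\|f-f_0\|\le1/(4\Lambda)$.

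Provided $\|X\|_F\le\Lambda/2$, we get $f^\top Xf\le-1+2\|X\|\,\|f-f_0\|\le-3/4$. Hence
$$\|X+ff^\top\|_F^2=\|X\|_F^2+2f^\top Xf+\|f\|^4\le\|X\|_F^2-\tfrac12 .$$
Append the row $f^\top$ to $B_i$ and replace $X$ by $X+ff^\top$. The proviso holds initially by (3) and is preserved. The process stops after at most $\Lambda^2/2$ rounds. ∎

**Algorithm 1** (Approximation scheme for the Newton direction)

**Step 1** (Inputs). Take data satisfying (3) and $\varepsilon\in(0,1/3]$. If $\xi=0$, return $0$. Otherwise compute $p$ from Lemma 3.1.

**Step 2** (Nonconvex directions). Stack $B_1,\dots,B_m$ into a matrix $B$ with $k\le m\Lambda^2/2$ rows. If $k=0$, apply Lemma 3.2 with $S_i=R_i$ and $\rho=1$, and stop.

**Step 3** (Grid). List the integer points $z=(z_1,\dots,z_m)$, partitioned like the rows of $B$, of the ellipsoid
$$\mathcal E=\{z\in\mathbb R^k:\ z^\top(I+BB^\top)^{-1}z\le3k/\varepsilon\}.$$

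**Step 4** (Convex subproblems). For every listed $z$ and every $\Delta\in2^{\mathbb Z}$ with $2^{-p}\varepsilon\le k\Delta^2\le2^{p+2}\varepsilon$, minimize
$$\Psi(u,v)=\max_i\Big(\ell_i(v)+\tfrac12v^\top(A_i-I)v+\tfrac12u^\top(I+R_i)u+\tfrac12\|B_iu-\Delta z_i\|^2\Big)$$
over $-u\le v\le u\le2^p\mathbf 1$, up to additive error $k\Delta^2/16$.

**Step 5** (Output). Return the computed $v$ with the least value $\Phi(v)$.

**Theorem 3.2.** *For rational $\rho\ge1$ and $\varepsilon\in(0,1/3]$, a $(1+\varepsilon)\rho$-approximate Newton direction is computable in time*
$$(2/\varepsilon)^{O(m\Lambda^2/\rho^2)}\cdot\mathrm{poly}\big(\text{input length},\ \log(1/\varepsilon)\big).$$
*In particular, (1) has a polynomial-time approximation scheme when $m\Lambda^2=O(\log n)$.*

*Proof.* Replacing $R_i$ by $R_i/\rho$ replaces $\Lambda$ by $\Lambda/\rho$ in (3). The inequalities (4) do not use convexity, and they show that this replacement costs a factor $\rho$. So it suffices to analyze Algorithm 1, which treats $\rho=1$.

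We first prove correctness. Each $\Psi$ is convex by Lemma 3.3. On the feasible set, $\Psi(u,v)\ge\Phi(v)$, because $u\ge|v|$ and $I+R_i\ge0$.

Let $v^*$ minimize $\Phi$, and put $u^*=|v^*|$. This pair is feasible by Lemma 3.1. One of the values $\Delta$ in Step 4 satisfies $\varepsilon|\xi|<k\Delta^2\le4\varepsilon|\xi|$. Let $z$ be a nearest integer vector to $Bu^*/\Delta$. Then $z=B(u^*/\Delta)+e$, where
$$\|e\|^2\le k/4,\qquad \|u^*/\Delta\|^2\le2|\xi|/\Delta^2\le2k/\varepsilon .$$
Since $\mathcal E=\{Ba+e:\|a\|^2+\|e\|^2\le3k/\varepsilon\}$, the point $z$ is listed. For this $z$ and $\Delta$, we have $\Psi(u^*,v^*)\le\xi+k\Delta^2/8$. Hence the output satisfies
$$\Phi(v)\le\xi+\tfrac3{16}k\Delta^2\le\big(1-\tfrac34\varepsilon\big)\xi\le\xi/(1+\varepsilon).$$

We now bound the work in Step 3. The projection of $\mathcal E$ onto the first $j$ coordinates is
$$\mathcal E_j=\{z\in\mathbb R^j:z^\top Z_j^{-1}z\le3k/\varepsilon\},$$
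where $Z_j$ is the leading $j\times j$ block of $I+BB^\top$. As $Z_j\succeq I$, the unit cubes centered at the integer points of $\mathcal E_j$ lie in $2\mathcal E_j$. Hadamard's inequality gives $\det Z_j\le2^j$, and the unit ball of $\mathbb R^j$ has volume at most $(2\pi \mathrm e/j)^{j/2}$. So the number of integer points in $\mathcal E_j$ is at most
$$\Big(\frac{48\pi \mathrm e\,k}{\varepsilon j}\Big)^{j/2}\le\Big(\frac{48\pi \mathrm e}{\varepsilon}\Big)^{k/2},$$
where we used $(k/j)^j\le \mathrm e^{k-j}$.

The integer points of $\mathcal E_{j+1}$ above a given point of $\mathcal E_j$ are found by solving one quadratic inequality. Thus the list is generated coordinate by coordinate within the stated time. Each listed point requires polynomially many applications of Lemma 2.3. ∎

## 4 Hardness Analysis

In this section, we prove the matching lower bounds. All instances have $m=1$ and quadratic boundary functions. Repeating the objective extends the results to every fixed $m$. We first show that (1) contains certain quadratic programs over the nonnegative orthant.

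**Lemma 4.1.** *Let $b\in\mathbb Q^n$, and let $A,E$ be rational symmetric matrices with $\mu I\preceq A\pm E\preceq LI$, where $\mu>0$.*

(i) *One can construct in polynomial time an instance with $P_1=A-E$, $Q_1=A+E$ and*
$$\xi=\min_{v\ge0}\ b^\top v+\tfrac12v^\top(A+|E|)v .\tag{7}$$
*On $v\ge0$, its function $\Phi$ equals the objective in (7).*

(ii) *Suppose also that $E$ has zero diagonal and that $\gamma$ is rational with $\|E\|<\gamma<\mu/2$. Then the same $\Phi$ arises from an instance of convex width with spectral bounds $\mu-2\gamma$ and $L$.*

*Proof.* Put $T=(1+2L/\mu)\|b\|_1$ and
$$\underline G(x)=(b-T\mathbf 1)^\top x+\tfrac12x^\top(A-E)x,\qquad \overline G(x)=C_0+b^\top x+\tfrac12x^\top(A+E)x .$$
For large $C_0$, this is an IVM on any prescribed bounded neighborhood of $0$. At $x=0$, we have $\ell_1(v)=b^\top v+T\|v_-\|_1$. So $\Phi$ has the asserted form on $v\ge0$.

A minimizer $v$ of $\Phi$ satisfies $\Phi(v)\le0$, and hence $\|v\|\le2\|b\|/\mu$. Using $|v|\ge v_+$ and $A\succeq0$, we get
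$$\Phi(v)-\Phi(v_+)\ge T\|v_-\|_1-b^\top v_--v_-^\top Av_+\ge\big(T-\|b\|-L\|v\|\big)\|v_-\|_1\ge0 .$$
So $v_+$ is also a minimizer, which proves (i).

For (ii), keep the linear terms and replace $(A,E)$ by $(A-\gamma I,\ E+\gamma I)$. Since $|E+\gamma I|=|E|+\gamma I$, the function $\Phi$ is unchanged. The Hessians become $A-E-2\gamma I$ and $A+E$, and their difference is positive definite. In this case, a large $C_0$ gives an IVM on all of $\mathbb R^n$. ∎

### 4.1 Exact Computation

The next construction starts from a model that is exactly on the boundary of convexity and has a segment of minimizers. A very small perturbation then hides a satisfiability problem along this segment. Encoding a circuit in a quadratic program at geometrically decreasing scales is an idea of Fearnley et al. [7]. Iterating a tent map to produce exponentially many sign patterns is classical (see, for instance, [24]).

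**Theorem 4.1.** *There is an absolute constant $C$ such that deciding whether $\xi$ is at most a given rational is NP-hard on each of the following classes:*

(i) *instances with $\Lambda\le\sqrt8+C/\sqrt n$;*

(ii) *instances of convex width with $\Lambda\le\sqrt{32}+C/\sqrt n$.*

*Unless P = NP, problem (1) is not solvable in polynomial time on either class.*

*Proof.* Take a 3-CNF formula with $N$ variables and $M$ clauses. We regard a clause $K$ as a set of at most three literals $(j,\sigma)$ with $\sigma\in\{+,-\}$. Let $d=2N+M$, and let $s$ be the least power of two with $s\ge\max\{8,d\}$. Put
$$h=s^2,\qquad n=2h+d,\qquad \eta=\frac1{20dh},\qquad \tau=\frac{\eta^{N+1}}{18}.$$

The vector $v\ge0$ consists of two blocks $u,w\in\mathbb R^h$, two scalars $y_j^+,y_j^-$ for each variable, and a scalar $y_K$ for each clause. Put $\bar u=\mathbf 1^\top u/s$ and $\bar w=\mathbf 1^\top w/s$. Define the affine functions
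$$a_1=\eta(\bar u-\bar w),\qquad a_j=3\eta(y_{j-1}^++y_{j-1}^-)-2\eta^j\quad(2\le j\le N),$$
$$a_K=\sum_{(j,\sigma)\in K}\eta^{N+1-j}y_j^\sigma-\tfrac13\eta^{N+1}.$$
Let
$$F_0=\tfrac12\big(\|u\|^2+\|w\|^2\big)+\bar u\bar w-\bar u-\bar w+\tfrac12,$$
$$F=F_0+\sum_{j=1}^N\Big(\tfrac12(y_j^+-y_j^--a_j)^2+y_j^+y_j^-\Big)+\tfrac12\sum_K(y_K-a_K)^2 .$$
By the Cauchy–Schwarz inequality, $F_0\ge\frac12(\bar u+\bar w-1)^2$, with equality when $u$ and $w$ are multiples of $\mathbf 1$. So every summand of $F$ is nonnegative on $v\ge0$.

*Satisfiable formulas.* Let $\sigma\in\{\pm1\}^N$ be a satisfying assignment. Put $t_N=\sigma_N$, and $t_j=\sigma_j(t_{j+1}+2)/3$ for $j<N$. Then $t_j$ has sign $\sigma_j$, and
$$\tfrac13\le|t_j|\le1,\qquad t_{j+1}=3|t_j|-2 .$$
Choose $u,w$ to be multiples of $\mathbf 1$ with $\bar u=(1+t_1)/2$ and $\bar w=(1-t_1)/2$. Set $y_j^\pm=\eta^j(t_j)_\pm$. Then $a_j=\eta^jt_j=y_j^+-y_j^-$ for all $j$. Every clause contains a true literal, so $a_K\ge0$, and we may take $y_K=a_K$. Hence $\min_{v\ge0}F=0$.

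*Unsatisfiable formulas.* Suppose that $F(v)<\tau^2$ for some $v\ge0$. Then $a_K>y_K-3\tau\ge-3\tau$ for every clause, so
$$\sum_{(j,\sigma)\in K}\eta^{N+1-j}y_j^\sigma>3\tau .$$
Each clause therefore contains a literal with $y_j^\sigma>\tau$. Since $y_j^+y_j^-<\tau^2$, no two of these literals are complementary, and the formula is satisfiable. Hence $\min_{v\ge0}F\ge\tau^2$ for an unsatisfiable formula.

*Conditioning.* Up to an affine function,
$$F=\tfrac12\|v\|^2+\bar u\bar w+\sum_j\Big[\tfrac12a_j^2-a_j(y_j^+-y_j^-)\Big]+\sum_K\Big[\tfrac12a_K^2-a_Ky_K\Big].$$
The gradients of $a_j$ and $a_K$ have norm at most $5\eta$. So the Hessian of each bracket has norm at most $25\eta^2+10\sqrt2\,\eta\le20\eta$. The sum $D$ of these Hessians satisfies $\|D\|\le20\eta d=1/h$. Put
$$A=I+D,\qquad E=\frac1h\begin{pmatrix}0&H_h&0\\H_h&0&0\\0&0&0\end{pmatrix}.$$
Then $\frac12v^\top|E|v=\bar u\bar w$, so the Hessian of $F$ is $A+|E|$. Moreover, $\|E\|=1/s$. With $\delta=s^{-1}+s^{-2}$, we obtain
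$$(1-\delta)I\preceq A\pm E\preceq(1+\delta)I .$$
Since $2s^2\le n\le2s^2+s$, we have $\delta\sqrt n=\sqrt2+O(n^{-1/2})$.

Lemma 4.1(i) with $b=\nabla F(0)$ gives an instance with $\xi=\min_{v\ge0}F-F(0)$ and
$$\Lambda=\frac{2\delta\sqrt n}{1-\delta}=\sqrt8+O(n^{-1/2}).$$
Lemma 4.1(ii) with $\gamma=\delta$ gives an instance of convex width with the same $\xi$ and
$$\Lambda=\frac{4\delta\sqrt n}{1-3\delta}=\sqrt{32}+O(n^{-1/2}).$$

The formula is satisfiable if and only if $\xi\le-F(0)$, and all the data have polynomial length. Finally, $|\xi|\le F(0)\le1$. So a $(1+\tau^2/2)$-approximate direction decides satisfiability, and $\log(1/\tau)$ is polynomially bounded. ∎

### 4.2 Approximate Computation

We now place an arbitrary graph in $|E|$. The signs of $E$ are chosen so that $\|E\|$ is small and $E$ annihilates the vectors that encode solutions.

**Lemma 4.2.** *Let $W$ be the adjacency matrix of a graph on $N$ vertices with all degrees less than $h$, a power of two. Let $k\ge1$ be a power of four, let $\omega>0$ be rational, and put $\delta=\omega/\sqrt k$ and $s=hk$. Let $D$ be a rational symmetric $N\times N$ matrix with $0\preceq D\preceq2\delta I$.*

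*Then one can construct rational symmetric matrices $A,E$ of order $n=Ns$, in time polynomial in $n$ and the length of the data, such that $E$ has zero diagonal and*
$$\|E\|\le\delta,\qquad I\preceq A\pm E\preceq(1+2\delta)I .$$
*Moreover, for every $g\in\mathbb R^N$,*
$$\min_{v\ge0}\Big((g\otimes\mathbf 1)^\top v+\tfrac12v^\top(A+|E|)v\Big)=s\,\min_{y\ge0}\Big(g^\top y+\tfrac12y^\top(I+D+\omega W)y\Big).\tag{8}$$

*Proof.* For each vertex $a$, assign distinct nonconstant columns $f_{ab}$ of $H_h$ to the neighbors $b$ of $a$. Let $E_0$ be the block matrix whose $(a,b)$ block is $f_{ab}f_{ba}^\top/h$ if $ab$ is an edge, and zero otherwise.

The vectors $e_a\otimes f_{ab}/\sqrt h$, indexed by ordered edges, are orthonormal. The matrix $E_0$ exchanges those indexed by $(a,b)$ and $(b,a)$, and it vanishes on the orthogonal complement of their span. So its eigenvalues lie in $\{0,\pm1\}$. Also $E_0(y\otimes\mathbf 1)=0$ for all $y$, and $|E_0|=W\otimes J_h/h$.

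Put
$$E=\frac\omega k\,E_0\otimes H_k,\qquad A=I+\frac{E^2}\delta+D\otimes\frac{J_s}s .$$
The eigenvalues of $E$ lie in $\{0,\pm\delta\}$, so those of $E^2/\delta\pm E$ lie in $\{0,2\delta\}$. These matrices vanish on the block-constant vectors $y\otimes\mathbf 1$. The matrix $D\otimes J_s/s$ has its spectrum in $[0,2\delta]$ and vanishes on the orthogonal complement of those vectors. This proves the spectral bounds.

Finally, $|E|=\omega W\otimes J_s/s$. If $y\in\mathbb R^N$ lists the block averages of $v$, then
$$(g\otimes\mathbf 1)^\top v=s\,g^\top y,\qquad v^\top(A+|E|)v\ge s\,y^\top(I+D+\omega W)y .$$
Equality holds for $v=y\otimes\mathbf 1$, and (8) follows. ∎

We use the following special case twice. Take $\omega=1$, $D=0$, $g=-\mathbf 1$ and $k\ge64$. By Lemma 2.1, the right side of (8) is $-s\alpha/2$. Apply Lemma 4.1(ii) with $\gamma=2\delta$. As $\delta\le1/8$, we get $\kappa-1=6\delta/(1-4\delta)\le12\delta$. Thus we obtain an instance of convex width with
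$$n=Nhk,\qquad \xi=-\tfrac12hk\,\alpha,\qquad \Lambda\le12\sqrt{Nh}.\tag{9}$$
A $\rho$-approximate direction $v$ for this instance yields the number $-2\Phi(v)/(hk)\in[\alpha/\rho,\alpha]$.

**Theorem 4.2.** *Let $0<\varepsilon<\beta$ be fixed rationals. Unless P = NP, no polynomial-time algorithm computes an $n^{\beta-\varepsilon}$-approximate Newton direction for all instances with $\Lambda\le n^\beta$. For $\beta\le1/2$, this holds even for instances of convex width.*

*Proof.* Let $\Gamma$ be a graph from Lemma 2.2, with $\theta$ chosen below. We may assume that $N$ is large. Let $h$ be the power of two in $[N,2N)$.

**Case 1.** Let $\beta\le1/2$. Use (9), where $k$ is the least power of four with $k\ge64$ and $n^\beta\ge17N$. Then $\Lambda\le17N\le n^\beta$.

The choice $k=64$ gives $n^\beta\le\sqrt{128}\,N<17N$. So $k>64$, and minimality yields $(n/4)^\beta<17N$. Thus $n^\beta<34N$, and $n$ is polynomial in $N$. With $\theta=\varepsilon/(3\beta)$,
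$$n^{\beta-\varepsilon}\le(34N)^{1-3\theta}<N^{1-2\theta}.$$
The algorithm would therefore distinguish the two cases of Lemma 2.2.

**Case 2.** Let $\beta>1/2$. Increasing $\omega$ alone does not help, because a vector supported on one vertex pays no edge penalty. We therefore add slack variables that penalize concentration.

Put $\theta=\min\{\varepsilon/2,1/4\}$ and $K=\lceil N^{1-\theta}\rceil$. Apply Lemma 4.2 to $\Gamma$ together with $N$ isolated vertices, taking
$$k=1,\qquad n=2Nh,\qquad \omega=\tfrac12\lfloor n^{\beta-1/2}\rfloor,\qquad D=\omega\,J_2\otimes\big(I-J_N/N\big).$$
Then $0\preceq D\preceq2\omega I$, and Lemma 4.1(i) gives $\Lambda=2\omega\sqrt n\le n^\beta$.

Write the $2N$ variables as $(y,z)\ge0$, with $y$ indexed by the vertices of $\Gamma$. Put
$$Y=\mathbf 1^\top y,\qquad t=\mathbf 1^\top(y+z)/N,\qquad e=y+z-t\mathbf 1 .$$
Choose $g$ so that the linear term in (8) is $-Y+Kt/2$. Then $\xi=h\min F$, where
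$$F(y,z)=-Y+\tfrac12Kt+\tfrac12\big(\|y\|^2+\|z\|^2\big)+\tfrac\omega2\big(\|e\|^2+y^\top Wy\big).$$

Suppose that $\alpha\ge K$. Let $\chi$ be the indicator vector of an independent set of size $K$. Take $y=t\chi$ and $z=t(\mathbf 1-\chi)$ with $t=K/(2N)$. This gives
$$\min F\le-\frac{K^2}{8N}\le-\frac{N^{1-2\theta}}8 .\tag{10}$$

Suppose instead that $\alpha\le N^\theta$, so that $8\alpha\le K$. Consider a point with $F<0$. There we have $t<2Y/K$. Since $0\le y\le t\mathbf 1+e$,
$$\|y\|^2\le tY+y^\top e\le tY+\tfrac12\|y\|^2+\tfrac12\|e\|^2 .$$
Hence $\|y\|^2\le4Y^2/K+\|e\|^2$. By Lemma 2.1,
$$\|e\|^2+y^\top Wy\ge\frac{Y^2}\alpha-\frac{4Y^2}K\ge\frac{Y^2}{2\alpha}.$$
Therefore $F\ge-Y+\omega Y^2/(4\alpha)\ge-\alpha/\omega$, and
$$\min F\ge-N^\theta/\omega .\tag{11}$$

We have $N>\sqrt n/2$ and $\omega\ge n^{\beta-1/2}/4$. So the ratio of the bounds (10) and (11) is
$$\frac{\omega N^{1-3\theta}}8\ge\frac{n^{\beta-3\theta/2}}{64}>n^{\beta-\varepsilon}.$$
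The algorithm would again distinguish the two cases of Lemma 2.2. ∎

**Theorem 4.3.** *Assume Gap-ETH. Let $\lambda(n)/\sqrt{\log n}\to\infty$, and let $\rho\ge1$ be a constant. No polynomial-time algorithm computes a $\rho$-approximate Newton direction for all instances of convex width with $\Lambda\le\lambda(n)$.*

*Proof.* We first recall the standard amplification by expander walks, combined with the conflict graph of Feige et al. [8]. Take a formula as in Gap-ETH, with $M$ large. On its clauses, construct a regular graph of constant degree $d$ whose nontrivial eigenvalues are at most $\varepsilon_0d/2$ in absolute value [1].

There are $K=Md^t$ walks with $t$ steps. By [13, Theorem 3.6], a set of at most $(1-\varepsilon_0)M$ clauses contains at most $(1-\varepsilon_0/2)^tK$ of them. Fix a constant $t$ with $(1-\varepsilon_0/2)^t<1/\rho$.

A vertex of $\Gamma$ is a walk, together with an assignment to the variables of its clauses that satisfies those clauses. Two vertices are adjacent if their assignments disagree on some variable. Then $N\le8^{t+1}K=O(M)$. Each variable occurs in at most $d_0$ clauses, and each clause lies on at most $(t+1)d^t$ walks. So all degrees are less than a constant power of two $h$.

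The number $\alpha$ is the maximum, over all assignments, of the number of walks that consist of satisfied clauses. Hence $\alpha=K$ for a satisfiable formula, and $\alpha<K/\rho$ in the other case.

Now use (9) with $k=4^{\lceil\theta M\rceil}$ for a constant $\theta>0$. Then $\Lambda=O(\sqrt M)$ and $\log_2n\ge2\theta M$. Thus $\Lambda\le\lambda(n)$ for large $M$. A polynomial-time $\rho$-approximation would decide the gap problem in time $2^{a\theta M}\mathrm{poly}(M)$, where $a$ does not depend on $\theta$. For $\theta<\gamma_0/a$, this contradicts Gap-ETH. ∎

## 5 Application

In this section, we consider the interval risk objective of [18, Section 6] with $n$ assets. Let $0\prec P\preceq Q$ be rational covariance matrices for a calm and a stressed market. Let each covariance range over the interval spanned by its two estimates. For a portfolio $x\ge0$ with $\mathbf 1^\top x=1$, the upper boundary of the interval risk is
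$$V(x)=\sum_{j,l}\max\{P_{jl},Q_{jl}\}\,x_jx_l=x^\top(A+R)x .$$
Denote its minimum over all portfolios by $V^*$.

**Proposition 5.1.** *Fix $\varepsilon\in(0,1/2)$. A portfolio with $V(x)\le(1+\varepsilon)\sqrt n\,V^*$ is computable in polynomial time. Unless P = NP, no polynomial-time algorithm guarantees $V(x)\le n^{1/2-\varepsilon}V^*$, even if $\mu I\preceq P\preceq Q\preceq2\mu I$ for some $\mu>0$.*

*Proof.* For the first claim, solve the convex quadratic program of minimizing $x^\top(A+S)x$ over all portfolios, with $S$ from (5). The bound follows from (6).

For the second claim, use the instances of Case 1 in Theorem 4.2 with $\beta=1/2$. They have $\kappa\le2$, and $b=-\mathbf 1$ in (7). Minimizing along rays gives $\xi=-1/(2V^*)$. If $V(x)\le\rho V^*$, then $v=x/V(x)$ satisfies $\Phi(v)=-1/(2V(x))\le\xi/\rho$. So $v$ is a $\rho$-approximate Newton direction. ∎

The worst risk over the two scenarios themselves is the convex function $x^\top Qx$. The difficulty is thus created entirely by enclosing the scenarios entry by entry.

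## 6 Conclusion and Future Directions

In this paper, we have shown that $\Lambda=(\kappa-1)\sqrt n$ governs the complexity of the Newton direction of a strongly convex MIOP. Convexity and polynomial-time solvability end together at $\sqrt8$, or at $\sqrt{32}$ for convex width (Theorems 3.1 and 4.1). For fixed $m$ and under Gap-ETH, constant-factor approximation ends at order $\sqrt{\log n}$ (Theorems 3.2 and 4.3). For polynomially large $\Lambda$, a single convex surrogate attains the optimal exponent (Theorems 3.1 and 4.2).

The hard instances violate (2), so they do not contradict the convexity asserted in [18] under that hypothesis. They show that it cannot be replaced by strong convexity, even with $\kappa\to1$, without losing an efficiently computable step. The lower bounds concern the Newton subproblem only. Some descent direction can still be found by linear programming whenever $\xi<0$.

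Two questions remain open. The first is whether the exponent $\Lambda^2/\rho^2$ in Theorem 3.2 is optimal when $\rho$ grows. The second is how hard it is to find a local minimizer of (1) for bounded $\Lambda$, in view of the results of [15].
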